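\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rmq}{Remark}
\DeclareMathOperator{\Diag}{diag}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\eqdef}{\triangleq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}

\title{Sharp Convergence Rates for Low-Rank Sinkhorn Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank optimal transport (OT) is commonly solved with the mirror descent scheme of \citet{scp}. Its stationarity criterion is known to decay as $1/N$ after $N$ iterations, with a constant that grows with the size of the data and blows up as the lower bound on the inner marginal vanishes. We determine the worst-case rate of this scheme for arbitrary costs. For every entropic regularization $\eps>0$, the rate is $1/N^2$ up to logarithms, uniformly in the number of points, the marginals and the lower bound. For $\eps=0$, the best uniform rate is exactly $1/N$, and it improves to $O(1/N^2)$ once the number of points is fixed. For $\eps>0$, our analysis reduces the problem to an analytic function of a bounded number of variables. This also gives a deterministic algorithm that converges to the \emph{global} optimum, at the prescribed rank, at a stretched exponential rate, hence faster than any power of $N$. We show that no algorithm of this kind converges geometrically in the worst case.
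\end{abstract}

\section{Introduction}

Restricting a transport plan to have a small nonnegative rank regularizes the OT problem and makes the plan cheap to store \citep{forrow}. \citet{scp} made this approach available for all ground costs. They write the plan as $Q\Diag(1/g)R^T$ and run mirror descent (MD) on the three factors, with an optional entropic penalty $\eps$. The problem is not convex, and we ask how quickly it can be solved.

\textbf{Stationary convergence.} The main guarantee of \citet[Proposition~4]{scp} bounds a squared stationarity criterion by $O(1/N)$. It requires a constraint $g\geq\alpha>0$, and its constant is of order $(\|C\|_2+\eps)/\alpha^3$, where $C$ is the $n\times m$ cost matrix. For costs with entries of order one, $\|C\|_2$ can be of order $\sqrt{nm}$. \citet{sc} later proposed adaptive step sizes. \citet{frlc} proved a $1/N$ rate for another factorization, with constants polynomial in $n$ and $m$, and \citet{multi} extended the MD analysis to several marginals. \citet{riem} developed Riemannian solvers. For general entropic MD, \citet{chenso} proved that the iterates converge on each subanalytic instance, and do so linearly under an additional growth condition. These last results are not uniform over instances.

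\textbf{Global guarantees.} For $\eps=0$ the problem contains $k$-means \citep{sc} and is NP-hard. \citet{tc} obtain constant-factor approximations for metric and kernel costs.

\textbf{Our Contributions.} Table~\ref{tab} lists our results. None of them assumes anything on the cost beyond a bound $\kappa$ on its entries, and all of them allow $\alpha=0$. We first remove $n$, $m$ and $\alpha$ from the $1/N$ bound. We then show that, for $\eps>0$, the \emph{unmodified} MD scheme converges at the rate $1/N^2$ up to logarithms, still uniformly in $n$, $m$ and $\alpha$. Next, we give an algorithm whose stationarity criterion and global optimality gap both decay faster than any power of $N$. Finally, we prove lower bounds for each of these uniform rates.

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Method & Range & Rate & Constants depend on & Lower bound\\
\midrule
MD \citep{scp} & $\eps\geq0$ & $1/N$ & $\|C\|_2,\alpha,\eps,r$ & \\
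MD, Prop.~\ref{p:smooth} & $\eps\geq0$ & $1/N$ & $\kappa,\eps,r$ & $1/N$ if $\eps=0$\\
MD, Prop.~\ref{p:main}(ii) & $\eps=0$ & $1/N^2$ & $\kappa,r,n,m$ & \\
MD, Prop.~\ref{p:main}(i) & $\eps>0$ & $(\log N)^{2D}/N^2$ & $\kappa,\eps,r$ & $1/N^2$\\
Algorithm 1, Prop.~\ref{p:global} & $\eps>0$ & $\exp(-(N/K)^{1/(D+1)})$ & $\kappa,\eps,r$ & Prop.~\ref{p:oracle} (global gap)\\
\bottomrule
\end{tabular}
\caption{Bounds on the stationarity criterion after $N$ gradient evaluations, for plans of rank $r$. The fourth row holds after a short burn-in.}\label{tab}
\end{table}

\textbf{Differences with previous work.} The earlier $1/N$ bounds come from summing a descent inequality. For general smooth functions, that exponent cannot be improved \citep{carmon}. We use in addition that the objective takes few values at nearly stationary points, so that a descent method cannot stay long among them. This is a quantitative Sard property in the sense of \citet{yomdin}, and we prove the version we need with the talweg argument of \citet{dk}. \citet{josz} uses related ideas to bound the length of gradient sequences for a fixed definable function.

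The difficulty here is that such estimates are exponential in the number $(n+m)r$ of variables. We avoid this with a global and quantitative Lyapunov--Schmidt reduction, whose local form is classical for gradient flows \citep{simon}. Isolating a few large directions of an interaction is also familiar for mean-field problems \citep{jkm,klr}, and finite-dimensional auxiliary variables are used for entropic Gromov--Wasserstein problems by \citet{rgk}. What we establish is that the reduced function is analytic with bounds independent of the data, and that it inherits the nearly stationary points of MD.

\section{Discrete Low-Rank Optimal Transport}

\textbf{Factored couplings.} Fix positive probability vectors $a\in\R^n$ and $b\in\R^m$, a rank $r\geq2$, and parameters $\alpha\in[0,1/r]$ and $\eps\geq0$. Let $C\in\R^{n\times m}$, let $\kappa>0$ satisfy $\kappa\geq\max_{i,j}|C_{ij}|$, and put
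\[
L\eqdef\kappa+\eps.
\]
The feasible set is
\[
\cC\eqdef\{\xi=(Q,R,g)\in\R_+^{n\times r}\times\R_+^{m\times r}\times\R_+^r:\ Q\one=a,\ R\one=b,\ Q^T\one=R^T\one=g,\ g\geq\alpha\}.
\]
The objective is $F_\eps\eqdef F_0+\eps h$, where
\[
F_0(\xi)\eqdef\langle C,Q\Diag(1/g)R^T\rangle,\qquad
h(\xi)\eqdef\sum_{i,k}Q_{ik}\log\frac{Q_{ik}}{a_i}+\sum_{j,k}R_{jk}\log\frac{R_{jk}}{b_j}+\sum_kg_k\log g_k.
\]
Columns with $g_k=0$ contribute zero. On $\cC$, the function $h$ differs by a constant from the negative entropy used by \citet{scp}, and $-3\log r\leq h\leq0$. We write $F^*\eqdef\min_\cC F_\eps$.

\textbf{Mirror descent.} Let $\KL(\zeta,\xi)\eqdef\sum\zeta\log(\zeta/\xi)$, where the sum runs over all entries. For $\xi\in\cC$ with positive entries and $\gamma>0$, define
\[
\xi^+\eqdef\argmin_{\zeta\in\cC}\ \langle\nabla F_\eps(\xi),\zeta\rangle+\frac1\gamma\KL(\zeta,\xi),\qquad
\Delta(\xi,\gamma)\eqdef\frac{\KL(\xi,\xi^+)+\KL(\xi^+,\xi)}{\gamma^2}.
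\]
The point $\xi^+$ is again positive. The MD scheme starts from a positive $\xi_0\in\cC$ and sets $\xi_{t+1}\eqdef\xi_t^+$. We abbreviate $\Delta_t\eqdef\Delta(\xi_t,\gamma)$. For $\alpha>0$ and $\gamma=1/(2L_{\eps,\alpha})$, \citet{scp} bound the smallest criterion over $N$ iterations by
\begin{equation}\label{e:old}
\frac{4L_{\eps,\alpha}(F_\eps(\xi_0)-F^*)}{N},\qquad\text{where}\quad
L_{\eps,\alpha}^2=\frac{6\|C\|_2^2}{\alpha^4}+\frac{3(\eps+2\|C\|_2)^2}{\alpha^6}.
\end{equation}
We study the same iterates and the same criterion. As in \eqref{e:old}, each MD subproblem is solved exactly.

\section{Convergence Rates for the Factored Problem}

\subsection{Smoothness without Lower Bounds}

We start by showing that $F_\eps$ is $L$-smooth relative to the entropy, in the sense of \citet{bbt}. All proofs are in the supplementary material.

\begin{prop}\label{p:smooth}
Let $0<\gamma\leq1/(2L)$. Every positive $\xi\in\cC$ satisfies
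\begin{equation}\label{e:descent}
F_\eps(\xi^+)\leq F_\eps(\xi)-\tfrac\gamma2\Delta(\xi,\gamma).
\end{equation}
In particular, for $\gamma=1/(2L)$, we have $\min_{t<N}\Delta_t\leq4L(F_\eps(\xi_0)-F^*)/N$.
\end{prop}

For $\kappa=\max_{i,j}|C_{ij}|$ one has $L\leq\alpha^3L_{\eps,\alpha}$. The step size of \eqref{e:old} is therefore admissible in all of our results.

\subsection{The Effective Dimension of the Problem}

Assume that $\eps>0$. The entropy then keeps $g$ away from zero, even if $\alpha=0$. Let $\tau_0$ be the smallest of the ratios $Q_{ik}/a_i$ and $R_{jk}/b_j$ at the initial point, and set
\begin{equation}\label{e:beta}
\beta\eqdef\max\Big(\alpha,\frac{e^{-11\kappa/\eps-1}}{r}\Big),\qquad
t_0\eqdef\Big\lceil\frac{\log(8\log(1/\tau_0))}{\gamma\eps}\Big\rceil.
\end{equation}
Lemma~\ref{l:interior} shows that $g\geq\beta$ from iteration $t_0$ on. On that region, only the large singular directions of the cost can overcome the convexity of the entropy in $(Q,R)$. The following definition collects those directions.

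\begin{defn}\label{d:sketch}
A \emph{sketch of size $d$} is a matrix $S\in\R^{n\times d}$ whose rows have Euclidean norm at most $\kappa$ and which satisfies
\[
C\Diag(b)C^T\preceq SS^T+\tfrac14\eps^2\beta^2\Diag(1/a).
\]
The associated \emph{effective dimension} is $D\eqdef(d+1)r-1$.
\end{defn}

\paragraph{Arbitrary costs.} Let $W\eqdef\Diag(\sqrt a)\,C\Diag(\sqrt b)$, so that $\|W\|_F\leq\kappa$. If a matrix $B$ satisfies $0\preceq WW^T-BB^T\preceq\frac14\eps^2\beta^2I$, then $\Diag(1/\sqrt a)B$ is a sketch. The bound on its rows follows by comparing diagonals. Truncating the singular value decomposition of $W$ thus shows that \emph{every} cost has a sketch of size
\begin{equation}\label{e:size}
d\leq\min\Big(\operatorname{rk}(C),\ \frac{4\kappa^2}{\eps^2\beta^2}\Big).
\end{equation}
The Frequent Directions algorithm \citep{liberty} deterministically computes, in $O(nmd)$ operations, a matrix $B$ with $d$ columns such that $0\preceq WW^T-BB^T\preceq(2\|W\|_F^2/d)I$. This gives a sketch of size $O(1+\kappa^2/(\eps\beta)^2)$. By \eqref{e:beta}, both sizes are bounded in terms of $r$ and $\kappa/\eps$ alone.

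\paragraph{Factored costs.} If $C=AB^T$ with inner dimension $d$, then $A(B^T\Diag(b)B)^{1/2}$ is a sketch of size $d$, computable in time linear in $n+m$. For the squared Euclidean cost on $\R^p$, we can therefore take $D=(p+3)r-1$ for every $\eps$ and $\alpha$.

\subsection{Convergence of the Mirror Descent}

We can now state our main result on the MD scheme. It bounds the total number of iterations at which the criterion exceeds a given level.

\begin{prop}\label{p:main}
Let $0<\gamma\leq1/(2L)$, and consider either of the following cases.
\begin{enumerate}
\item[(i)] $\eps>0$, the cost has a sketch of size $d$, $D=(d+1)r-1$, and $t_0$ is given by \eqref{e:beta}.
\item[(ii)] $\eps=0$ and $D=t_0=0$.
\end{enumerate}
There is a constant $K\geq1$, depending only on $(r,\kappa/\eps,d)$ in case (i) and only on $(n,m,r)$ in case (ii), such that for all $\delta>0$,
\begin{equation}\label{e:count}
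\#\{t\geq t_0:\ \Delta_t>\delta^2L^2\}\leq\frac{K\log^D(e+1/\delta)}{\gamma L\,\delta}.
\end{equation}
Consequently, for every $N\geq1$, at least half of the indices $t_0\leq t<t_0+N$ satisfy
\begin{equation}\label{e:rate}
\Delta_t\leq\frac{4K^2\log^{2D}(e+\gamma LN)}{\gamma^2N^2}.
\end{equation}
\end{prop}

The sketch appears only in the analysis, and the scheme never computes it. By \eqref{e:size}, case (i) applies to every cost, with $K$ and $D$ depending only on $r$ and $\kappa/\eps$.

\subsection{Global Convergence Faster than Any Power}

For $\eps>0$, the reduction behind Proposition~\ref{p:main} can also be carried out numerically. Rescale so that $L=1$. Let $w(\vartheta)\in\R^r$ be the unit vector with spherical angles $2\vartheta_1,\dots,2\vartheta_{r-1}$, and put
\[
g_k(\vartheta)\eqdef\beta+(1-r\beta)\,w_k(\vartheta)^2.
\]
This maps $[-1,1]^{r-1}$ onto the set of probability vectors $g\geq\beta$. For $x=(\vartheta,\theta)\in\R^{r-1}\times\R^{d\times r}=\R^D$, define
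\begin{equation}\label{e:Phi}
\Phi(x)\eqdef\min\Big\{F_\eps(\xi)+\frac{\|S^TQ-\theta\|_F^2}{\eps\beta^2}:\ \xi=(Q,R,g)\in\cC,\ g=g(\vartheta)\Big\}.
\end{equation}
Appendix~\ref{s:reduction} shows that \eqref{e:Phi} is a strongly convex problem, that $\Phi$ is analytic, and that its minimum over $[-1,1]^D$ equals $F^*$. This suggests the following method, whose steps are detailed in Appendix~\ref{s:global}.

\medskip
\noindent\textbf{Algorithm 1.} \textbf{Inputs:} $C,a,b,r,\alpha,\eps$, a sketch $S$ and an accuracy $\delta$.
\begin{enumerate}
\item Form a Chebyshev grid in $[-1,1]^D$ with $O(\log(1/\delta))$ nodes per axis.
\item At each node, evaluate $\Phi$ by gradient descent on \eqref{e:Phi}.
\item Interpolate these values by a polynomial, and find an approximate minimizer $\hat x$ of it on the cube.
\item Solve \eqref{e:Phi} at $\hat x$ by gradient descent and round the result to a point of $\cC$.
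\end{enumerate}

\begin{prop}\label{p:global}
Let $\eps>0$ and $0<\delta\leq1/2$. Given a sketch of size $d$, Algorithm 1 returns a positive $\xi\in\cC$ such that
\[
F_\eps(\xi)-F^*\leq\delta L\qquad\text{and}\qquad\Delta(\xi,\gamma)\leq2\delta L/\gamma\quad\text{for all }0<\gamma\leq1/(2L).
\]
It evaluates $N\leq K\log^{D+1}(1/\delta)$ pairs of products $(CR,C^TQ)$, and performs at most $K(n+m)N+K\log^{O(D)}(2/\delta)$ other real operations. The constant $K$ is computable and depends only on $(r,\kappa/\eps,d)$.
\end{prop}

\paragraph{Computational Cost.} Algorithm 1 needs no Dykstra or Sinkhorn loop. For fixed $r$ and $\kappa/\eps$, its total cost, including the sketch, is $O(nm\operatorname{polylog}(1/\delta))$ for an arbitrary cost matrix. It is $O((n+m)\operatorname{polylog}(1/\delta))$ for a factored cost of fixed inner dimension.

\begin{rmq}
The constants $K$ given by our proofs are very large. For $\eps>0$ they are at least exponential in $D$ and in $\kappa/\eps$. Propositions~\ref{p:main} and~\ref{p:global} describe the dependence on the accuracy and on the size of the data, and we make no claim that Algorithm 1 is practical. For moderate $N$, Proposition~\ref{p:smooth} is the better bound. We give no global guarantee for $\eps=0$.
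\end{rmq}

\section{Worst-Case Instances}

\paragraph{Mirror descent.} Place the points uniformly on a circle and take a slightly anisotropic cost. The boundary between two clusters then rotates slowly, which gives the following bounds.

\begin{prop}\label{p:lower}
Let $r=2$, $\kappa=1$, $\alpha\in[0,1/2]$, $\eps\in[0,1/6]$, $0<\gamma\leq1/(2L)$ and $N\geq1/\gamma$. There are uniform marginals, a cost of rank two and a positive initial point such that
\[
\min_{t<N}\Delta_t\geq\frac{1}{2000\,\gamma N}\quad\text{if }\eps=0,\qquad\qquad
\min_{t<N}\Delta_t\geq\frac{\eps}{2000\,\gamma^2N^2}\quad\text{if }\eps>0.
\]
In the second case, $\tau_0\geq1/10$.
\end{prop}

Proposition~\ref{p:main}(i) is thus sharp in $N$ up to logarithms. At $\eps=0$, Proposition~\ref{p:smooth} gives the exact uniform rate, and the constant of Proposition~\ref{p:main}(ii) must depend on the number of points.

\paragraph{Global methods.} A similar construction on a sphere shows that the stretched exponential in Proposition~\ref{p:global} cannot be avoided.

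\begin{prop}\label{p:oracle}
Let $d\geq3$, $r=2$, $\alpha=1/2$, $\kappa=2$ and $\eps=1/(2d)$. There is a constant $K_d$ such that the following holds for infinitely many $N$. Consider a deterministic method that receives $a$, $b$ and a sketch of size $d$, and otherwise accesses the cost only through $N$ products of $C$ or $C^T$ with vectors. Then on some instance its output $\xi\in\cC$ satisfies
\[
F_\eps(\xi)-F^*\geq\exp(-K_dN^{1/(d-2)}).
\]
\end{prop}

Algorithm 1 is such a method, and it achieves the exponent $1/(2d+2)$. The best exponent for these problems is therefore of order $1/d$, and geometric convergence is impossible for $d\geq4$.

\paragraph{Conclusion.} Any positive amount of entropy changes the size-independent rate of low-rank Sinkhorn factorization from $1/N$ to essentially $1/N^2$. It also makes the global optimum computable with a polylogarithmic dependence on the accuracy. The best dependence of the constants on $r$ and $\kappa/\eps$, and the exact power of the logarithm in \eqref{e:rate}, remain open.

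\begin{thebibliography}{99}\small
\bibitem[Altschuler et~al.(2017)]{awr} J.~Altschuler, J.~Weed, P.~Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. \emph{NeurIPS}, 2017.
\bibitem[Bauschke et~al.(2017)]{bbt} H.~Bauschke, J.~Bolte, M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity. \emph{Math. Oper. Res.}, 2017.
\bibitem[Carmon et~al.(2020)]{carmon} Y.~Carmon, J.~Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem[Chen and So(2026)]{chenso} H.~Chen, A.~M.-C.~So. On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035.
\bibitem[Cl\'ement-Cottuz et~al.(2026)]{multi} J.~Cl\'ement-Cottuz, G.~Gasso, M.~Berar. Low-rank tensor representations for efficient multimarginal optimal transport. arXiv:2611.30376.
\bibitem[D'Acunto and Kurdyka(2006)]{dk} D.~D'Acunto, K.~Kurdyka. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. \emph{Bull. London Math. Soc.}, 2006.
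\bibitem[Forrow et~al.(2019)]{forrow} A.~Forrow, J.-C.~H\"utter, M.~Nitzan, P.~Rigollet, G.~Schiebinger, J.~Weed. Statistical optimal transport via factored couplings. \emph{AISTATS}, 2019.
\bibitem[Halmos et~al.(2024)]{frlc} P.~Halmos, X.~Liu, J.~Gold, B.~Raphael. Low-rank optimal transport through factor relaxation with latent coupling. \emph{NeurIPS}, 2024.
\bibitem[Jain et~al.(2018)]{jkm} V.~Jain, F.~Koehler, E.~Mossel. The mean-field approximation: information inequalities, algorithms, and complexity. \emph{COLT}, 2018.
\bibitem[Jawanpuria and Mishra(2026)]{riem} P.~Jawanpuria, B.~Mishra. A Riemannian approach to low-rank optimal transport. arXiv:2606.12120.
\bibitem[Josz(2023)]{josz} C.~Josz. Global convergence of the gradient method for functions definable in o-minimal structures. arXiv:2303.03534.
\bibitem[Koehler et~al.(2022)]{klr} F.~Koehler, H.~Lee, A.~Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. \emph{COLT}, 2022.
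\bibitem[Liberty(2013)]{liberty} E.~Liberty. Simple and deterministic matrix sketching. \emph{KDD}, 2013.
\bibitem[Milnor(1964)]{milnor} J.~Milnor. On the Betti numbers of real varieties. \emph{Proc. Amer. Math. Soc.}, 1964.
\bibitem[Renegar(1992)]{renegar} J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. \emph{J. Symbolic Comput.}, 1992.
\bibitem[Rioux et~al.(2024)]{rgk} G.~Rioux, Z.~Goldfeld, K.~Kato. Entropic Gromov--Wasserstein distances: stability and algorithms. \emph{JMLR}, 2024.
\bibitem[Scetbon and Cuturi(2022)]{sc} M.~Scetbon, M.~Cuturi. Low-rank optimal transport: approximation, statistics and debiasing. \emph{NeurIPS}, 2022.
\bibitem[Scetbon et~al.(2021)]{scp} M.~Scetbon, M.~Cuturi, G.~Peyr\'e. Low-rank Sinkhorn factorization. \emph{ICML}, 2021. arXiv:2103.04737.
\bibitem[Schmidt et~al.(2026)]{tc} H.~Schmidt, P.~Halmos, B.~Raphael. Transport clustering: solving low-rank optimal transport via clustering. arXiv:2603.03578.
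\bibitem[Simon(1983)]{simon} L.~Simon. Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. \emph{Ann. of Math.}, 1983.
\bibitem[Trefethen(2013)]{tref} L.~N.~Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem[Yomdin(1983)]{yomdin} Y.~Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, 1983.
\bibitem[Yomdin and Comte(2004)]{yc} Y.~Yomdin, G.~Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Math. 1834, Springer, 2004.
\end{thebibliography}

\appendix
\section*{Supplementary material}

Appendix~\ref{s:md} proves Proposition~\ref{p:smooth} and gathers estimates on the MD iterates. Appendix~\ref{s:sard} relates convergence rates to nearly critical values. Appendix~\ref{s:reduction} studies the reduced function $\Phi$. Appendix~\ref{s:proofs} proves the remaining propositions.

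Dividing $C$, $\kappa$, $\eps$ and $S$ by $L$ and multiplying $\gamma$ by $L$ leaves the iterates unchanged and divides $\Delta$ by $L^2$. \emph{Except in the two lower bounds, we therefore assume that $L=1$ and $\gamma\leq1/2$.} We write $\ell(s)\eqdef\log(e+1/s)$.

\section{Estimates on the Mirror Descent}\label{s:md}

\subsection{Proof of Proposition~\ref{p:smooth}}

For a positive $\xi\in\cC$, let $u_k$ and $v_k$ be the $k$-th columns of $Q$ and $R$ divided by $g_k$. They are probability vectors, and $F_0(\xi)=\sum_kg_ku_k^TCv_k$. The entries of the three blocks of $\nabla F_0(\xi)$ are
\begin{equation}\label{e:grad}
(Cv_k)_i,\qquad(C^Tu_k)_j,\qquad-u_k^TCv_k.
\end{equation}
They are bounded by $\kappa$, so $F_0$ is $\kappa$-Lipschitz on $\cC$ for the $\ell_1$ norm. For a second positive point $\xi'\in\cC$, formula \eqref{e:grad} gives
\[
F_0(\xi')-F_0(\xi)-\langle\nabla F_0(\xi),\xi'-\xi\rangle=\sum_kg_k'(u_k'-u_k)^TC(v_k'-v_k).
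\]
We have $\KL(Q',Q)=\KL(g',g)+\sum_kg_k'\KL(u_k',u_k)$, and likewise for $R$. Pinsker's inequality then yields
\begin{equation}\label{e:pinsker}
\sum_kg_k'\big(\|u_k'-u_k\|_1^2+\|v_k'-v_k\|_1^2\big)\leq2\KL(\xi',\xi).
\end{equation}
The remainder above is therefore at most $\kappa\KL(\xi',\xi)$. Adding the entropy, we obtain
\[
F_\eps(\xi')\leq F_\eps(\xi)+\langle\nabla F_\eps(\xi),\xi'-\xi\rangle+L\KL(\xi',\xi).
\]
The optimality of $\xi^+$ gives $\langle\nabla F_\eps(\xi),\xi^+-\xi\rangle\leq-\gamma^{-1}\langle\log(\xi^+/\xi),\xi^+-\xi\rangle=-\gamma\Delta(\xi,\gamma)$. Since $L\KL(\xi^+,\xi)\leq\frac\gamma2\Delta(\xi,\gamma)$, inequality \eqref{e:descent} follows. Summing it over $t<N$ gives the second claim. \qed

\subsection{Nearly critical points}

For a positive $\xi\in\cC$, let $\mathcal N(\xi)$ be the cone of Lagrange multiplier terms
\[
\Lambda=\big((\mu_i+\lambda_k)_{ik},\ (\mu_j'+\lambda_k')_{jk},\ (\nu_k-\lambda_k-\lambda_k')_k\big),\qquad\nu_k\geq0,\quad\nu_k(g_k-\alpha)=0.
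\]
If a direction $\dot\xi$ preserves the equality constraints of $\cC$, then
\begin{equation}\label{e:normal}
\langle\Lambda,\dot\xi\rangle=\textstyle\sum_k\nu_k\dot g_k.
\end{equation}
The point $\xi^+$ is characterized by the optimality condition
\begin{equation}\label{e:kkt}
\log(\xi^+/\xi)+\gamma\nabla F_\eps(\xi)\in\mathcal N(\xi^+).
\end{equation}
Put $\|E\|_\xi^2\eqdef\sum\xi E^2$, summed over all entries. We call $\xi$ \emph{$s$-critical} if $\|\nabla F_\eps(\xi)-\Lambda\|_\xi\leq s$ for some $\Lambda\in\mathcal N(\xi)$. The next lemma is an analogue, with explicit constants, of the scaled relative error condition of \citet{chenso}.

\begin{lemma}\label{l:residual}
If $\xi^+\leq e^B\xi$ entrywise with $B\geq0$, then $\xi^+$ is $3\sqrt{(1+B)\Delta(\xi,\gamma)}$-critical.
\end{lemma}
\begin{proof}
Write $\Delta=\Delta(\xi,\gamma)$. By \eqref{e:kkt}, some $\Lambda\in\mathcal N(\xi^+)$ satisfies
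\[
\nabla F_\eps(\xi^+)-\Lambda=\big(\nabla F_0(\xi^+)-\nabla F_0(\xi)\big)-(\gamma^{-1}-\eps)\log(\xi^+/\xi).
\]
By \eqref{e:grad} and \eqref{e:pinsker}, the squared norm $\|\cdot\|_{\xi^+}^2$ of the first term is at most
\[
3\kappa^2\sum_kg_k^+\big(\|u_k^+-u_k\|_1^2+\|v_k^+-v_k\|_1^2\big)\leq6\kappa^2\gamma^2\Delta\leq\tfrac32\Delta.
\]
For $0<x\leq e^B$ we have $x\log^2x\leq(1+B)(x-1)\log x$. Applied to the entries of $\xi^+/\xi$, this bounds the squared norm of the second term by $(1+B)\Delta$.
\end{proof}

\subsection{Distance to the boundary}

For a positive matrix $Q$, let $c(Q)\eqdef\max_{i,i',k,k'}\log\frac{Q_{ik}Q_{i'k'}}{Q_{ik'}Q_{i'k}}$. Suppose that $Q$ has marginals $a$ and $g$. Summing the inequalities $e^{-c(Q)}Q_{ik'}Q_{i'k}\leq Q_{ik}Q_{i'k'}\leq e^{c(Q)}Q_{ik'}Q_{i'k}$ over $i'$ and $k'$ gives
\begin{equation}\label{e:cross}
\big|\log\big(Q_{ik}/(a_ig_k)\big)\big|\leq c(Q).
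\end{equation}

\begin{lemma}\label{l:interior}
Let $\eps>0$. Every iterate $\xi_t$ with $t\geq t_0$, and every global minimizer of $F_\eps$, satisfies $g\geq\beta$ and $Q_{ik}/a_i,\ R_{jk}/b_j\geq\beta e^{-4\kappa/\eps-1}$.
\end{lemma}
\begin{proof}
Row constants can be absorbed in the multipliers, so \eqref{e:kkt} reads
\[
\log\xi_{t+1}=(1-\gamma\eps)\log\xi_t-\gamma\nabla F_0(\xi_t)+\Lambda,\qquad\Lambda\in\mathcal N(\xi_{t+1}).
\]
Let $c_t\eqdef\max(c(Q_t),c(R_t))$. The multipliers cancel in cross ratios, so $c_{t+1}\leq(1-\gamma\eps)c_t+4\gamma\kappa$.

Let $o_t$ be the oscillation (maximum minus minimum) of $k\mapsto\log(Q_{1k}R_{1k}g_k)$ at time $t$. By \eqref{e:cross}, this function is within $2c_t$ of $3\log g_k+\log(a_1b_1)$. In its update, $\lambda_k$ and $\lambda_k'$ cancel and $\nu_k\geq0$ remains. Let $k$ maximize it at time $t+1$. If $\nu_k=0$, then $o_{t+1}\leq(1-\gamma\eps)o_t+6\gamma\kappa$. If $\nu_k>0$, then $g_k=\alpha$ is the smallest weight at time $t+1$, so $o_{t+1}\leq4c_{t+1}$.

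Hence $\eta_t\eqdef\max(o_t,4c_t)$ satisfies $\eta_{t+1}\leq(1-\gamma\eps)\eta_t+16\gamma\kappa$. Since $\eta_0\leq8\log(1/\tau_0)$, we get $\eta_t\leq16\kappa/\eps+1$ for $t\geq t_0$. The oscillation of $\log g$ is then at most $(o_t+4c_t)/3\leq11\kappa/\eps+1$. As $\max_kg_k\geq1/r$, this gives $g\geq\beta$, and \eqref{e:cross} gives the other bounds.

A global minimizer is positive, because $F_0$ is Lipschitz while the entropy has infinite slope at zero. By \eqref{e:descent} it is a fixed point of MD, so the same bounds apply to it.
\end{proof}

\section{Nearly Critical Values}\label{s:sard}

The first lemma turns a covering of the objective values into a bound on the number of iterations.

\begin{lemma}\label{l:count}
Suppose that for every $s\in(0,1]$, the set $\{F_\eps(\xi_{t+1}):t\geq t_0,\ \Delta_t\leq s^2\}$ is covered by $K_1\ell(s)^D$ intervals of length $s$. Then \eqref{e:count} and \eqref{e:rate} hold with $K=18K_1+4+6\log r$.
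\end{lemma}
\begin{proof}
Consider the indices $t\geq t_0$ with $s^2/4<\Delta_t\leq s^2$. If $t<t'$ are two of them, then by \eqref{e:descent}
\[
F_\eps(\xi_{t+1})-F_\eps(\xi_{t'+1})\geq F_\eps(\xi_{t'})-F_\eps(\xi_{t'+1})>\gamma s^2/8.
\]
Each interval therefore accounts for at most $1+8/(\gamma s)\leq9/(\gamma s)$ such indices. Summing over the dyadic values $s=2^{-j}\in(\delta,1]$ shows that at most $18K_1\ell(\delta)^D/(\gamma\delta)$ indices satisfy $\delta^2<\Delta_t\leq1$.

Next, $F_\eps(\xi_0)-F^*\leq2+3\log r$. By \eqref{e:descent}, at most $(4+6\log r)/(\gamma\delta)$ indices satisfy $\Delta_t>\max(1,\delta^2)$. This proves \eqref{e:count}. For $\delta=2K\log^D(e+\gamma N)/(\gamma N)$ we have $1/\delta\leq\gamma N$, so the right side of \eqref{e:count} is at most $N/2$. This proves \eqref{e:rate}.
\end{proof}

The second lemma is the quantitative Sard theorem of \citet{yomdin} for polynomials. We need its dependence on the degree, so we include a proof, which follows the method of \citet{dk}.

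\begin{lemma}\label{l:sard}
Let $P$ be a real polynomial on $\R^D$ of degree at most $q\geq1$, let $s>0$, and let
$Z\eqdef\{x:\|x\|_2^2\leq D,\ \|\nabla P(x)\|_2\leq s\}$.
Then $P(Z)$ is covered by $13D^2(2q+2)^D$ intervals of length $s$.
\end{lemma}
\begin{proof}
A subset of $\R^D$ defined by non-strict polynomial inequalities whose degrees sum to at most $2q$ has at most $(2q+2)^D$ connected components \citep[Theorem~3]{milnor}. So $P(Z)$ is a union of at most that many intervals, and it suffices to bound its measure by $12D^2(2q)^Ds$.

Let $V_0(x)\eqdef\|\nabla P(x)\|_2^2/s^2+\|x\|_2^2$. By Sard's theorem, the map $(x,\lambda)\mapsto\nabla V_0(x)-\lambda\nabla P(x)$ from $\R^{D+1}$ to $\R^D$ has a regular value $v$ with $\|v\|_2\leq1$. Its preimage $\Gamma$ is a smooth curve, possibly empty. The function $V\eqdef V_0-\langle v,\cdot\rangle$ is coercive and is at most $3D$ on $Z$. Where $V\leq3D$, we have $\|\nabla P\|_2\leq2\sqrt Ds$ and $\|x\|_2\leq3\sqrt D$. Let $\Gamma'$ be the part of $\Gamma$ on which $V(x)\leq3D$.

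Almost every $p\in P(Z)$ is a regular value of $P$. For such a $p$, a minimizer of $V$ on $\{P=p\}$ together with its Lagrange multiplier is a point of $\Gamma'$. The measure of $P(Z)$ is thus at most
\[
\int_{\Gamma'}|dP|\leq2\sqrt D\,s\sum_{j=1}^D\int_{\Gamma'}|dx_j|.
\]
Almost every $\sigma\in\R$ is a regular value of $x_j$ on $\Gamma$. The points of $\Gamma\cap\{x_j=\sigma\}$ are then nondegenerate solutions of $D$ equations of degree at most $2q$ in $D$ unknowns. By B\'ezout's theorem there are at most $(2q)^D$ of them. Integrating over $\sigma$ gives $\int_{\Gamma'}|dx_j|\leq6\sqrt D(2q)^D$, which concludes the proof.
\end{proof}

\section{Reduction to a Bounded Number of Variables}\label{s:reduction}

In this section $\eps>0$. A \emph{constant} is a positive number depending only on $(r,\eps,d)$, and $K$ denotes a constant that may change from line to line. Since $\kappa\leq1$, the number $1/\beta$ is bounded by a constant for every $\alpha$. All the estimates below are effective.

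\paragraph{Coordinates.} Write $Q=\Diag(a)X$, $R=\Diag(b)Y$ and $z=(X,Y)$. We use the entrywise norm $\|z\|_\infty$ and the Hilbert norm
\[
|z|^2\eqdef\sum_{i,k}a_iX_{ik}^2+\sum_{j,k}b_jY_{jk}^2\leq2r\|z\|_\infty^2.
\]
Let $T\eqdef\{z:X\one=0,\ a^TX=0,\ Y\one=0,\ b^TY=0\}$. The orthogonal projection $\Pi$ onto $T$ maps $X$ to $(I-\one a^T)X(I-\one\one^T/r)$, and acts similarly on $Y$. Its norm for $\|\cdot\|_\infty$ is at most $4$. In each block, its kernel consists of the matrices $(\mu_i+\lambda_k)$.

Given $x=(\vartheta,\theta)$ and $g=g(\vartheta)$, the feasible points of \eqref{e:Phi} are the
\[
z=(\one g^T,\one g^T)+y\qquad\text{with }y\in T\text{ and }z\geq0.
\]
Their entries are at most $1$. Let $G(y,x)$ be the objective of \eqref{e:Phi}, and put $M\eqdef1/(\eps\beta^2)$. We split it as
\begin{equation}\label{e:split}
G=G_1+\eps\sum_{i,k}a_iX_{ik}\log X_{ik}+\eps\sum_{j,k}b_jY_{jk}\log Y_{jk},
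\end{equation}
where $G_1$ is quadratic in $y$. The gradient $\Psi(y,x)$ of $G(\cdot,x)$ for $|\cdot|$ is obtained by applying $\Pi$ to the pair of matrices
\begin{equation}\label{e:Psi}
\begin{aligned}
&g_k^{-1}\textstyle\sum_jC_{ij}b_jY_{jk}+2M\big[S(S^T\Diag(a)X-\theta)\big]_{ik}+\eps\log X_{ik},\\
&g_k^{-1}\textstyle\sum_iC_{ij}a_iX_{ik}+\eps\log Y_{jk}.
\end{aligned}
\end{equation}
Every sum over data points in \eqref{e:Psi} is a weighted average with bounded coefficients. This is why $n$ and $m$ do not enter the estimates.

\begin{lemma}\label{l:convex}
The Hessian of $G_1(\cdot,x)$ is at least $-\eps/2$, and $G(\cdot,x)$ is $\eps/2$-strongly convex for $|\cdot|$. There is a constant $\tau\leq\beta e^{-4\kappa/\eps-1}$ such that, for all $x\in[-2,2]^D$, the minimizer $y(x)$ of $G(\cdot,x)$ satisfies $z\geq\tau$. Moreover, $\min_{[-1,1]^D}\Phi=F^*$.
\end{lemma}
\begin{proof}
Along a direction $\dot y=(\dot X,\dot Y)$, the second derivative of $G_1$ is $2\sum_k\dot Q_k^TC\dot R_k/g_k+2M\|S^T\dot Q\|_F^2$, where the index $k$ selects a column. Young's inequality and Definition~\ref{d:sketch} give
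\begin{align*}
\frac2{g_k}|\dot Q_k^TC\dot R_k|&\leq\frac\eps2\sum_jb_j\dot Y_{jk}^2+2M\,\dot Q_k^TC\Diag(b)C^T\dot Q_k\\
&\leq\frac\eps2\sum_jb_j\dot Y_{jk}^2+2M\|S^T\dot Q_k\|_2^2+\frac\eps2\sum_ia_i\dot X_{ik}^2.
\end{align*}
This proves the bound on $G_1$. Since $z\leq1$, the two entropies in \eqref{e:split} have Hessian at least $\eps$, and strong convexity follows.

The minimizer has $z>0$, because the entropy has infinite slope at zero. Hence $\Psi(y(x),x)=0$. By \eqref{e:Psi}, $\eps\log X_{ik}$ is then within $K$ of a matrix $(\mu_i+\lambda_k)$, so $c(Q)\leq K$. By \eqref{e:cross}, $X\geq\beta e^{-K}$. The same holds for $Y$.

Clearly $\Phi\geq F^*$. By Lemma~\ref{l:interior}, a global minimizer has $g=g(\vartheta)$ for some $\vartheta\in[-1,1]^{r-1}$. The entries of $S^TQ$ lie in $[-1,1]$, and $\Phi(\vartheta,S^TQ)=F^*$.
\end{proof}

Strong convexity holds for the norm $|\cdot|$, whereas the logarithm is analytic only on balls of $\|\cdot\|_\infty$. The next proof passes from one norm to the other.

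\begin{lemma}\label{l:analytic}
The function $\Phi$ extends holomorphically, with $|\Phi|\leq K$, to the points of $\mathbb C^D$ within $\ell_\infty$ distance $1/K$ of $[-1,1]^D$. For each $q\geq1$, there is a real polynomial $P_q$ of degree at most $q$ in each variable such that
\[
|\Phi-P_q|+\|\nabla\Phi-\nabla P_q\|_2\leq Ke^{-q/K}\quad\text{on }[-1,1]^D.
\]
\end{lemma}
\begin{proof}
Fix $x_0\in[-1,1]^D$. Let $y_0\eqdef y(x_0)$ and $H\eqdef\partial_y\Psi(y_0,x_0)$, which maps $T$ to itself.

\emph{Step 1: $H^{-1}$ has norm at most $K$ for $\|\cdot\|_\infty$.} Suppose that $\|H\dot y\|_\infty\leq1$. Strong convexity gives $|\dot y|\leq(2/\eps)|H\dot y|\leq K$. By Cauchy--Schwarz, the derivative along $\dot y$ of each non-logarithmic term of \eqref{e:Psi} is bounded entrywise by $K|\dot y|$. Therefore
\[
\eps\dot X_{ik}/X_{ik}=E_{ik}+\mu_i+\lambda_k\qquad\text{with }\|E\|_\infty\leq K,
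\]
and we may assume that $\sum_ia_i\mu_i=0$. Averaging over $i$ with the weights $a_i$ gives $|\lambda_k|\leq K+\eps|\dot y|/\tau\leq K$. Now multiply by $X_{ik}$ and sum over $k$. Since $\dot X\one=0$ and $X\one=\one$, we obtain $\mu_i=-\sum_kX_{ik}(E_{ik}+\lambda_k)$, so $|\mu_i|\leq K$. Thus $\|\dot X\|_\infty\leq K$, and the same argument applies to $\dot Y$. Passing to complex vectors at most doubles the bound.

\emph{Step 2: analytic continuation.} On a complex $\ell_\infty$ ball of constant radius around $(y_0,x_0)$, we have $\operatorname{Re}g\geq\beta/2$ and $\operatorname{Re}z\geq\tau/2$. On this ball $G$ and $\Psi$ are holomorphic, and $|G|,\|\Psi\|_\infty\leq K$. By Cauchy's estimates, the first two derivatives of $\Psi$ have $\ell_\infty$ operator norms at most $K$ on the ball of half the radius.

Consider the map $y\mapsto y-H^{-1}\Psi(y,x)$ for $\|y-y_0\|_\infty\leq\rho_1$ and $\|x-x_0\|_\infty<\rho_2$. Its derivative has norm at most $K(\rho_1+\rho_2)$, and it moves $y_0$ by at most $K\rho_2$. Choose a small constant $\rho_1$, and then a smaller constant $\rho_2$. The map is then a $1/2$-contraction of the ball into itself. Its fixed point is a uniform limit of holomorphic functions of $x$, so it is holomorphic. For real $x$ it is real, and it equals $y(x)$ by convexity.

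Substituting the fixed point in $G$ extends $\Phi$ to the polydisc of radius $\rho_2$ around $x_0$, with $|\Phi|\leq K$. Two such extensions agree on the real points of their common domain, hence on all of it. This proves the first claim.

\emph{Step 3: approximation.} The domain of the extension contains a product of Bernstein ellipses with a constant parameter $\varrho>1$. The Chebyshev coefficient of $\Phi$ with index $(j_1,\dots,j_D)$ is therefore at most $K\varrho^{-(j_1+\dots+j_D)}$ in absolute value \citep[Theorem~8.1, applied in each variable]{tref}. On $[-1,1]$, the $j$-th Chebyshev polynomial is bounded by $1$ and its derivative by $j^2$. Truncating the series gives $P_q$.
\end{proof}

It remains to transfer nearly critical points from $F_\eps$ to $\Phi$.

\begin{lemma}\label{l:transfer}
Let $\xi\in\cC$ be $s$-critical, with $g\geq\beta$ and $z\geq\tau$. Then some $x\in[-1,1]^D$ satisfies $|F_\eps(\xi)-\Phi(x)|\leq Ks^2$ and $\|\nabla\Phi(x)\|_2\leq Ks$.
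\end{lemma}
\begin{proof}
Choose $\vartheta\in[-1,1]^{r-1}$ with $g(\vartheta)=g$, put $x\eqdef(\vartheta,S^TQ)$, and let $y\in T$ represent $\xi$. The penalty in \eqref{e:Phi} and its derivative vanish at $(y,x)$.

Let $(\dot y,\dot x)$ be any direction, and let $\dot\xi$ be the induced variation of $\xi$. Let $\Lambda$ be as in the definition of $s$-criticality. If $\nu_k>0$, then $g_k=\alpha\leq\beta$. In that case $\vartheta$ minimizes $g_k(\cdot)$ over $\R^{r-1}$, so $\dot g_k=0$. By \eqref{e:normal}, $\langle\Lambda,\dot\xi\rangle=0$. Hence
\[
|dG(y,x)[\dot y,\dot x]|=|\langle\nabla F_\eps(\xi)-\Lambda,\dot\xi\rangle|\leq s\Big(\sum\dot\xi^2/\xi\Big)^{1/2}\leq Ks\,(|\dot y|+\|\dot x\|_2).
\]
Strong convexity now gives $|y-y(x)|\leq Ks$ and $0\leq F_\eps(\xi)-\Phi(x)\leq Ks^2$. On the convex set $\{z\geq\tau\}$, formula \eqref{e:Psi} shows that $\partial_x\Psi$ is bounded by $K$. By symmetry of second derivatives, $\nabla_xG(\cdot,x)$ is $K$-Lipschitz for $|\cdot|$ on that set. Since $\nabla\Phi(x)=\nabla_xG(y(x),x)$ and $\|\nabla_xG(y,x)\|_2\leq Ks$, the lemma follows.
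\end{proof}

\section{Proofs}\label{s:proofs}

\subsection{Proof of Proposition~\ref{p:main}}

In each case we verify the hypothesis of Lemma~\ref{l:count}. Let $s\in(0,1]$, and let $t\geq t_0$ satisfy $\Delta_t\leq s^2$.

\paragraph{Case (i).} By Lemma~\ref{l:interior}, both $\xi_t$ and $\xi_{t+1}$ satisfy $g\geq\beta$ and $z\geq\tau$. In particular $\xi_{t+1}\leq\xi_t/\tau$, so $\xi_{t+1}$ is $Ks$-critical by Lemma~\ref{l:residual}. Choose $q\leq K\ell(s)$ so that the error in Lemma~\ref{l:analytic} is at most $s$. Lemma~\ref{l:transfer} then gives a point $x\in[-1,1]^D$ with
\[
|F_\eps(\xi_{t+1})-P_q(x)|\leq Ks\qquad\text{and}\qquad\|\nabla P_q(x)\|_2\leq Ks.
\]
The polynomial $P_q$ has degree at most $Dq$ and does not depend on $t$. By Lemma~\ref{l:sard}, all the values $P_q(x)$ obtained in this way lie in $K\ell(s)^D$ intervals of length $Ks$. Enlarging each interval by $Ks$ and cutting it into pieces of length $s$ gives the required covering.

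\paragraph{Case (ii).} We first show that $\xi^+\leq e^{2r}\xi$ for every positive $\xi\in\cC$. View $\xi$ as a flow on a network with arcs $i\to k$, $k\to k'$ and $k'\to j$, which carry $Q_{ik}$, $g_k$ and $R_{jk}$. Here $k$ and $k'$ are two copies of each column index. The difference $\xi^+-\xi$ is a circulation. Each arc on which it is nonzero therefore lies on a simple cycle whose signed incidence vector $\chi$ agrees in sign with $\xi^+-\xi$ along the cycle. Every arc touches one of the $2r$ inner nodes, so this cycle has at most $4r$ arcs.

Pair \eqref{e:kkt} with $\chi$. If $\nu_k>0$, then $g_k^+=\alpha\leq g_k$, so the multiplier term \eqref{e:normal} is nonpositive. We obtain
\[
\sum_{\text{arcs of the cycle}}|\log(\xi^+/\xi)|=\langle\log(\xi^+/\xi),\chi\rangle\leq4r\gamma\kappa\leq2r.
\]
By Lemma~\ref{l:residual}, $\xi_{t+1}$ is thus $s'$-critical with $s'\eqdef3\sqrt{1+2r}\,s$.

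We now use the following uniform bound \citep[Chapter~4]{yc}. For any semialgebraic family of subsets of a fixed ball, there is a number $K_0$ such that each member has at most $K_0$ connected components, and any two points of a component are joined within it by a piecewise $C^1$ path of length at most $K_0$.

For $A\subset\{1,\dots,r\}$, let $Z_A$ be the set of entrywise square roots $\sqrt\xi$ of the positive $s'$-critical points $\xi\in\cC$ with $\{k:g_k=\alpha\}=A$. These sets lie in the ball of radius $\sqrt3$. Since $\nabla F_0$ is rational, they form a semialgebraic family with parameters $(C,a,b,\alpha,s')$. So $K_0$ depends only on $(n,m,r)$. Along a path $\zeta=\sqrt\xi$ in $Z_A$, the right side of \eqref{e:normal} vanishes, and therefore
\[
|\langle\nabla F_0(\xi),\dot\xi\rangle|\leq s'\Big(\sum\dot\xi^2/\xi\Big)^{1/2}=2s'\|\dot\zeta\|_2.
\]
The values $F_0(\xi_{t+1})$ thus lie in $2^rK_0$ intervals of length $2K_0s'$. Cutting them into pieces of length $s$ gives the covering with $D=0$. \qed

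\subsection{Proof of Proposition~\ref{p:global}}\label{s:global}

\paragraph{Evaluating $\Phi$.} In \eqref{e:split}, replace $u\log u$ by the $C^2$ function that equals it on $[\tau,1]$ and is quadratic on each side of this interval. The second derivative of this function lies in $[1,1/\tau]$. By Lemma~\ref{l:convex} and \eqref{e:Psi}, the resulting objective $\widetilde G(\cdot,x)$ is $\eps/2$-strongly convex and $K$-smooth for $|\cdot|$ on all of $T$. For $x\in[-1,1]^D$, its gradient vanishes at $y(x)$, where its value is $\Phi(x)$.

Run gradient descent on $\widetilde G(\cdot,x)$ from $y=0$ with step $1/K$. Since $|y(x)|\leq\sqrt{2r}$, after $K\ell(\delta')$ steps we have $|y-y(x)|\leq\delta'$ and $|\widetilde G(y,x)-\Phi(x)|\leq\delta'$. By \eqref{e:Psi}, each step takes one pair of products $(CR,C^TQ)$ and $K(n+m)$ other operations.

\paragraph{Interpolating.} Interpolation on the Chebyshev grid with $q+1$ nodes per axis has Lebesgue constant at most $(q+1)^D$ \citep[Theorem~15.2]{tref}. Let $\widehat P$ interpolate the computed values. By Lemma~\ref{l:analytic}, on the cube,
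\[
|\widehat P-\Phi|\leq\big(1+(q+1)^D\big)Ke^{-q/K}+(q+1)^D\delta'.
\]
We choose $q\leq K\log(1/\delta)$ so that the first term is at most $\delta/8$. We then take $\delta'=\delta^2/(K(q+1)^D)$ with $K$ large, so that $|\widehat P-\Phi|\leq\delta/4$. The total number of gradient steps is at most $K\log^{D+1}(1/\delta)$.

\paragraph{Minimizing the interpolant.} Whether $p$ polynomial inequalities of degree at most $q'$ in $D$ variables have a common real solution can be decided in $(pq')^{O(D)}$ operations \citep{renegar}. By bisection, we find a level $v\leq\min\widehat P+\delta/8$ such that $\{\widehat P\leq v\}$ meets the cube. We then bisect the cube repeatedly, always keeping a box that meets this set. By Markov's inequality, $\widehat P$ is $Kq^2$-Lipschitz on the cube. After $K\log(1/\delta)$ bisections, the center $\hat x$ of the box therefore satisfies $\widehat P(\hat x)\leq\min\widehat P+\delta/4$. By Lemma~\ref{l:convex}, $\Phi(\hat x)\leq F^*+3\delta/4$.

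\paragraph{Rounding.} Let $\hat\xi$ be the exact minimizer in \eqref{e:Phi} at $\hat x$, so that $F_\eps(\hat\xi)\leq\Phi(\hat x)$. Compute $y$ with $|y-y(\hat x)|\leq\delta'$, and clip the entries of the corresponding $z$ to $[\tau,1]$. Clipping does not increase the error, so the resulting $Q$ and $R$ are within $K\delta'$ of those of $\hat\xi$ in $\ell_1$.

Apply the rounding of \citet[Lemma~7]{awr} to each of them, with the marginals of $\hat\xi$ as targets. This procedure scales down the rows and then the columns that carry too much mass, and adds a nonnegative rank-one matrix. It takes linear time, preserves positivity and restores the marginals exactly. It moves the matrix in $\ell_1$ by at most twice the total error on the marginals. We obtain a positive $\xi\in\cC$ with $\|\xi-\hat\xi\|_1\leq K\delta'$.

The function $u\log u$ is $1/2$-H\"older on $[0,1]$, so Cauchy--Schwarz gives $|h(\xi)-h(\hat\xi)|\leq K\sqrt{\delta'}$. As $F_0$ is Lipschitz, $F_\eps(\xi)\leq F_\eps(\hat\xi)+K\sqrt{\delta'}\leq F^*+\delta$. Finally, \eqref{e:descent} gives $\Delta(\xi,\gamma)\leq2(F_\eps(\xi)-F^*)/\gamma$. \qed

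\subsection{Proof of Proposition~\ref{p:lower}}

\paragraph{The instance.} Let $n=m$ be even, and let $x_1,\dots,x_n$ be equally spaced unit vectors of $\R^2$. For a parameter $\delta\in(0,1/2]$, let $E\eqdef\Diag(1,1-\delta)$ and $C_{ij}\eqdef-x_i^TEx_j$. Label the two columns by $\pm$. For $\theta\in\R^2$, define $\xi(\theta)\in\cC$ and $p_n(\theta)\in\R^2$ by
\[
Q_{i\pm}=R_{i\pm}=\frac{1\pm\tanh\langle\theta,x_i\rangle}{2n},\qquad g_\pm=\frac12,\qquad
p_n(\theta)\eqdef\frac1n\sum_ix_i\tanh\langle\theta,x_i\rangle.
\]
At this point $(Cv_\pm)_i=\mp x_i^TEp_n(\theta)$, and the two entries of the gradient in $g$ are equal. Moreover, $\log Q_{i\pm}$ equals $\pm\langle\theta,x_i\rangle$ up to a row constant. By \eqref{e:kkt}, the iterates started at $\xi(\theta_0)$ are therefore $\xi(\theta_t)$, with
\[
\theta_{t+1}=(1-\gamma\eps)\theta_t+\gamma Ep_n(\theta_t),\qquad
\Delta_t=\frac2{\gamma^2}\langle p_n(\theta_{t+1})-p_n(\theta_t),\theta_{t+1}-\theta_t\rangle.
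\]
As $n\to\infty$, $p_n(\theta)$ converges locally uniformly to $\varphi(\|\theta\|_2)\theta/\|\theta\|_2$, where
\[
\varphi(\rho)\eqdef\frac1{2\pi}\int_0^{2\pi}\cos u\,\tanh(\rho\cos u)\,du.
\]
The function $\varphi$ is increasing and at most $1$, and $\varphi(1)\geq\frac12\tanh1>\frac13$. Since $N$ is finite, it suffices to prove the bounds for the limiting recursion, with $1728$ in place of $2000$.

\paragraph{The limiting recursion.} Let $(\rho_t,\omega_t)$ be the polar coordinates of $\theta_t$, with $\omega_0=\pi/4$, and put $\sigma_t\eqdef\omega_t-\omega_{t+1}$. Then $\rho_{t+1}\leq(1-\gamma\eps)\rho_t+\gamma$, and
\begin{align*}
\rho_{t+1}\cos\sigma_t&=(1-\gamma\eps)\rho_t+\gamma\varphi(\rho_t)(1-\delta\sin^2\omega_t),\\
\rho_{t+1}\sin\sigma_t&=\gamma\delta\varphi(\rho_t)\sin\omega_t\cos\omega_t.
\end{align*}
If $\rho_t\geq1$, the first line is at least $(1-\gamma\eps)\rho_t+\gamma/6$. We choose the parameters as follows.
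\begin{itemize}
\item If $0<\eps\leq1/6$, take $\rho_0=1$ and $\delta=1/(2\gamma N)$. Then $1\leq\rho_t\leq1/\eps$ for all $t$, and $\tau_0\geq(1-\tanh1)/2>1/10$.
\item If $\eps=0$, take $\rho_0=\gamma N$ and $\delta=1/2$. Then $1\leq\gamma N\leq\rho_t\leq2\gamma N$ for $t\leq N$.
\end{itemize}
In both cases, induction on $t<N$ gives $0\leq\sigma_t\leq\pi\gamma\delta/(4\rho_{t+1})\leq\pi/(8N)$ and $\omega_t\in[\pi/8,\pi/4]$. Write $\varphi_t\eqdef\varphi(\rho_t)$. Then
\[
\tfrac12\gamma^2\Delta_t=(\varphi_{t+1}-\varphi_t)(\rho_{t+1}-\rho_t)+(\varphi_{t+1}\rho_t+\varphi_t\rho_{t+1})(1-\cos\sigma_t)\geq\tfrac12\varphi_t\rho_{t+1}\sin^2\sigma_t.
\]
It follows that
\[
\Delta_t\geq\frac{\varphi_t^3\delta^2\sin^2\omega_t\cos^2\omega_t}{\rho_{t+1}}\geq\frac{\delta^2}{216\rho_{t+1}}.
\]
This is at least $\eps/(864\gamma^2N^2)$ when $\eps>0$, and at least $1/(1728\gamma N)$ when $\eps=0$. \qed

\subsection{Proof of Proposition~\ref{p:oracle}}

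\paragraph{A sphere of minimizers.} Take finite sets $\{x_1,\dots,x_n\}$ of unit vectors of $\R^d$, symmetric under $x\mapsto-x$, whose empirical measures converge to the uniform probability measure on the sphere. Let $m=n$, let the marginals be uniform, and write $\mathbb E_n$ for the average over $i$.

Since $\alpha=1/2$, the feasible points are given by $Q_{i\pm}=(1\pm f_i)/(2n)$ and $R_{i\pm}=(1\pm f_i')/(2n)$, where $f,f'\in[-1,1]^n$ have mean zero. Let $I$ be the convex conjugate of $\log\cosh$. If $\one^TC\one=0$, then
\[
J\eqdef F_\eps+3\eps\log2=n^{-2}f^TCf'+\eps\,\mathbb E_n[I(f)+I(f')].
\]
Consider first $C^0_{ij}\eqdef-\langle x_i,x_j\rangle$. Put $\bar f\eqdef\mathbb E_n[fx]$ and
\[
\psi_n(\theta)\eqdef\eps^2\|\theta\|_2^2-2\eps\,\mathbb E_n\log\cosh\langle\theta,x\rangle.
\]
Fenchel's inequality gives $-\|\bar f\|_2^2+2\eps\mathbb E_nI(f)\geq\psi_n(\bar f/\eps)$. Since $2\langle\bar f,\bar f'\rangle\leq\|\bar f\|_2^2+\|\bar f'\|_2^2$, every feasible point satisfies $J\geq\min_{\|\theta\|_2\leq1/\eps}\psi_n(\theta)$. For $f=f'=\tanh\langle\theta,x\rangle$, the equality case of Fenchel's inequality gives $J=\psi_n(\theta)-\|\bar f-\eps\theta\|_2^2\leq\psi_n(\theta)$.

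The functions $\psi_n$ converge locally uniformly to a radial coercive function $\psi$. Near zero, $\psi(\theta)\sim(\eps^2-\eps/d)\|\theta\|_2^2<0$. So $\psi$ attains its minimum on a sphere of some radius $\rho>0$.

\paragraph{Spherical harmonics.} Let $\mathcal H_q$ be the space of spherical harmonics of degree $q$, whose dimension is at least $q^{d-2}/(d-2)!$. By the Funk--Hecke formula, there are numbers $\lambda_q$, which vanish for even $q$, such that
\[
\int w(x)\tanh(\rho\langle v,x\rangle)\,dx=\lambda_qw(v)\qquad\text{for all }w\in\mathcal H_q\text{ and }\|v\|_2=1.
\]
The Gegenbauer expansion of $u\mapsto\tanh(\rho u)$ is $\sum_q\lambda_q\dim(\mathcal H_q)U_q(u)$, where $U_q$ is a polynomial of degree $q$ bounded by $1$ on $[-1,1]$. On each compact subset of $\mathbb C$, such polynomials grow at most exponentially in $q$. If $|\lambda_q|^{1/q}$ tended to zero, the series would define an entire function, which is impossible because $\tanh$ has poles. Hence $|\lambda_q|\geq e^{-K_dq}$ for infinitely many odd $q$. Fix a large such $q$, and let $N\eqdef\dim\mathcal H_q-2$.

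\paragraph{Two indistinguishable costs.} Run the method on $C^0$, with a sketch of size $d$ satisfying $SS^T=C^0\Diag(b)(C^0)^T$. Let $(f,f')$ describe its output. By counting dimensions, some $w\in\mathcal H_q$ with $\max|w|=1$ is such that $\mathbf w\eqdef(w(x_i))_i$ is orthogonal to $f$ and to the $N$ queried vectors. As $q$ is odd, $\mathbf w$ is also orthogonal to $\one$. Set
\[
C\eqdef C^0-c\,\mathbf w\mathbf w^T,\qquad c\eqdef\eps^2/48.
\]
In operator norm, $\|C^0/n\|\leq1$ and $\|(C-C^0)/n\|\leq c$. Hence $\|CC^T-C^0(C^0)^T\|/n^2\leq3c=\eps^2\beta^2/4$, and $S$ is also a sketch of $C$. On $C$, the method sees the same answers and returns the same point. That point has the same objective value for both costs, so $J\geq\min\psi-o(1)$ as $n\to\infty$.

On the other hand, choose a unit vector $v$ with $|w(v)|=1$. For the cost $C$, the point defined by $\tanh(\rho\langle v,x\rangle)$ on both sides has
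\[
J\leq\psi_n(\rho v)-c\,\big(\mathbb E_n[w(x)\tanh(\rho\langle v,x\rangle)]\big)^2\leq\min\psi-c\lambda_q^2+o(1).
\]
By compactness, the error term is uniform in $w$ and $v$. For large $n$, the output is therefore suboptimal by at least $c\lambda_q^2/2$. Since $q=O_d(N^{1/(d-2)})$, the proposition follows after enlarging $K_d$. \qed

\end{document}
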